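# A SHORT PROOF OF SQUARE-ROOT REGRET AGAINST A MYOPIC AGENT IN A QUADRATIC INCENTIVE GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal who does not know an agent's type can learn it from noisy observations of his actions. For a scalar quadratic-Gaussian incentive game with a myopic agent, Velicheti, Bose and Başar showed that an explore-then-commit (ETC) policy has Bayesian regret $O(\sqrt T)$ over $T$ rounds. We give a simpler proof of their theorem. It does not evaluate the principal's costs, compute the posterior or optimize the exploration length, and it does not use the optimality of the underlying incentive scheme. It needs only that the stage cost is quadratic, that the agent's action reveals his type up to noise, and that the principal acts on a conditional mean.

## 1 INTRODUCTION

In an incentive design problem, a principal P announces a rule $u=\gamma(v)$ that ties her action $u$ to the action $v$ of an agent A, who then responds in his own interest. Both players' costs depend on a parameter $\theta$. When P knows $\theta$, an affine rule can often make A choose the action that P prefers; see Başar (1984). When only A knows $\theta$, P pays an information rent. Velicheti et al. (2025) study this rent in a one-shot quadratic game in which P substitutes her estimate for $\theta$ in the rule.

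Repetition lets P improve her estimate. For a scalar quadratic-Gaussian game with a myopic agent, Velicheti et al. (2026, Theorem 1) prove that ETC has Bayesian regret $O(\sqrt T)$. They evaluate the baseline and stage costs in closed form and find that the excess cost is a multiple of the squared estimation error. They then compute the Gaussian posterior and minimize over a real-valued exploration length. The closest later work is Güçlü et al. (2026), who treat the same game with a bounded type and bounded manipulation by A. They also compare regret with squared estimation error, type by type, for the same optimally designed rule. In parametric learning problems, such comparisons usually come from first-order optimality at the true parameter, as in Broder & Rusmevichientong (2012).

Our observation is that Bayesian regret needs neither the closed forms nor the optimality. A conditional mean $z$ of $\theta$ satisfies $\mathbb E[z\theta]=\mathbb E[z^2]$. Hence, for *any* quadratic cost, the expected effect of using $z$ in place of $\theta$ is a fixed multiple of the mean squared error. That error is at most the error of a sample average, and the theorem follows.

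The tool is the classical orthogonality principle. Its use on quadratic costs is familiar from stochastic control (Åström, 1970), from information design (Tamura, 2012; Sayin & Başar, 2020) and from Bayesian learning (Xu & Raginsky, 2020). Velicheti et al. (2025) also work with costs that are quadratic in the type and its posterior mean. Our contribution is to apply the principle to this regret bound before doing any cost calculation, which makes those calculations unnecessary.

Sections 2 and 3 describe the model, and Section 4 contains the whole proof. Section 5 records two by-products that the proof does not depend on.

## 2 THE PROTOTYPE GAME AND THE AGENT'S RESPONSE

Fix $\beta>0$. The players choose $u,v\in\mathbb R$ and incur the costs

$$
c_P(u,v;\theta)=(\theta-u-v)^2+2u^2+\beta v^2,\qquad c_A(u,v;\theta)=(\theta-u-v)^2+v^2. \tag{1}
$$

The type $\theta\sim\mathcal N(z_0,\sigma_0^2)$ is known only to A. P observes $y=v+w$, where $w\sim\mathcal N(0,\sigma_w^2)$ is independent noise, and $\sigma_0,\sigma_w>0$. Given an estimate $z$ of $\theta$, she announces the affine mean feedback policy

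$$
\gamma(y;z)=\frac{\beta z}{3\beta+2}+\frac{1-\beta}{\beta}\Big(y-\frac{2z}{3\beta+2}\Big)=Qy+kz. \tag{2}
$$

Here $Q=1/\beta-1$, and $k$ is a constant that depends only on $\beta$. Its value plays no role in the proof.

A myopic agent minimizes his expected stage cost $(\theta-kz-v/\beta)^2+v^2+Q^2\sigma_w^2$ over $v$. The unique minimizer is

$$
v^\star(\theta;z)=\alpha(\theta-kz),\qquad \alpha:=\frac{\beta}{1+\beta^2}>0. \tag{3}
$$

Denote P's resulting expected stage cost by

$$
f(z,\theta):=\mathbb E_w\big[c_P\big(\gamma(v^\star+w;z),\,v^\star;\,\theta\big)\big],\qquad v^\star=v^\star(\theta;z).
$$

## 3 THE REPEATED GAME AND ITS BASELINE

The game is played for $T$ rounds with the same $\theta$, and A responds myopically in every round. P observes $y(t)=v(t)+w(t)$, where the $w(t)\sim\mathcal N(0,\sigma_w^2)$ are i.i.d. and independent of $\theta$. If her estimate $z$ in round $t$ depends only on earlier observations, then $w(t)$ is independent of $(z,\theta)$. Her expected cost in that round is therefore $\mathbb E[f(z,\theta)]$.

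The baseline is a principal who knows $\theta$ and announces $\gamma(\cdot\,;\theta)$. Her expected cost per round is $J_P^{\rm baseline}=\mathbb E[f(\theta,\theta)]$.

The ETC policy with exploration length $H$ announces $\gamma(\cdot\,;z_0)$ in rounds $1,\dots,H$ and $\gamma(\cdot\,;z_H)$ afterwards, where

$$
z_H:=\mathbb E[\theta\mid y(1),\dots,y(H)]
$$

is the posterior mean. Let $R(T;H)$ be its expected total cost minus $TJ_P^{\rm baseline}$. As in Velicheti et al. (2026),

$$
\mathrm{Regret}^{\rm ETC}(T):=\min_{1\le H\le T}R(T;H),
$$

and we take $H$ to be an integer throughout.

## 4 REGRET OF THE EXPLORE-THEN-COMMIT POLICY

By (2) and (3), both actions are linear in $(z,\theta,w)$, and $c_P$ is a quadratic form in $(u,v,\theta)$. Averaging over the zero-mean noise $w$ therefore leaves

$$
f(z,\theta)=az^2+bz\theta+c\theta^2+d
$$

for some constants $a,b,c,d$, of which $a,b,c$ depend only on $\beta$. Put $\varphi:=-(a+b)$.

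Let $z$ be any conditional mean of $\theta$, such as $z_0$ or $z_H$. The tower property gives $\mathbb E[z\theta]=\mathbb E[z^2]$, so $\theta^2-z^2$ and $\theta^2-z\theta$ both have the same expectation as $(\theta-z)^2$. Hence

$$
\mathbb E\big[f(z,\theta)-f(\theta,\theta)\big]=-a\,\mathbb E[\theta^2-z^2]-b\,\mathbb E[\theta^2-z\theta]=\varphi\,\mathbb E\big[(\theta-z)^2\big]. \tag{4}
$$

Summing over the rounds,

$$
R(T;H)=\varphi\Big(H\sigma_0^2+(T-H)\,\mathbb E\big[(\theta-z_H)^2\big]\Big). \tag{5}
$$

During exploration, (3) gives $y(t)/\alpha+kz_0=\theta+w(t)/\alpha$. The average of these $H$ observable quantities estimates $\theta$ with mean squared error $\sigma_w^2/(\alpha^2H)$. The conditional mean minimizes the mean squared error among all functions of the observations, so

$$
\mathbb E\big[(\theta-z_H)^2\big]\le\frac{\sigma_w^2}{\alpha^2H}. \tag{6}
$$

Substituting (6) into (5), and noting that $\sqrt T\le\lceil\sqrt T\rceil\le\min\{T,2\sqrt T\}$, completes the proof of the following theorem.

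**Theorem 1.** *In the game of Sections 2 and 3 with a myopic agent, for all integers $1\le H\le T$,*

$$
R(T;H)\le|\varphi|\Big(H\sigma_0^2+\frac{T\sigma_w^2}{\alpha^2H}\Big), \tag{7}
$$

*where $\varphi$ and $\alpha$ depend only on $\beta$. In particular, the choice $H=\lceil\sqrt T\rceil$ gives*

$$
\mathrm{Regret}^{\rm ETC}(T)\le|\varphi|\Big(2\sigma_0^2+\frac{\sigma_w^2}{\alpha^2}\Big)\sqrt T\;\lesssim\;\sqrt T .
$$

The argument never used normality. It applies unchanged to any prior of finite variance and any i.i.d. zero-mean noise of finite variance that is independent of $\theta$, provided $z_0$ and $z_H$ are the prior and posterior means.

## 5 THE EXPLICIT CONSTANT AND THE CASE WITH CONTINUAL UPDATES

**The constant.** The shorter route loses nothing in the leading constant. Since $\varphi=f(0,1)-f(1,1)$, two evaluations determine it. The noise contributes the same amount $d$ to both, so we may set $w=0$. Then (2) and (3) give

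$$
(u,v)=\frac{(1-\beta,\ \beta)}{1+\beta^2}\ \text{ at }(z,\theta)=(0,1),\qquad (u,v)=\frac{(\beta,\ 2)}{3\beta+2}\ \text{ at }(z,\theta)=(1,1).
$$

Therefore

$$
\varphi=\frac{\beta^4+2(1-\beta)^2+\beta^3}{(1+\beta^2)^2}-\frac{2\beta}{3\beta+2}=\frac{(\beta+1)(\beta^2+2\beta-2)^2}{(3\beta+2)(1+\beta^2)^2}\ge0,
$$

which is the coefficient $\varphi(\beta)$ of Velicheti et al. (2026).

Now let $h=\sigma_w\sqrt T/(\alpha\sigma_0)$. If $h\le T$, use (7) with $H=\lceil h\rceil$. If $h>T$, use (5) with $H=T$, which gives $\varphi T\sigma_0^2\le\varphi h\sigma_0^2$. In both cases,

$$
\mathrm{Regret}^{\rm ETC}(T)\le\varphi\Big(\frac{2\sigma_0\sigma_w}{\alpha}\sqrt T+\sigma_0^2\Big).
$$

The coefficient of $\sqrt T$ equals the leading coefficient in their equation (10), which they obtain by letting $H$ be real.

**Continual updates.** Suppose instead that in each round $t$, P uses the current posterior mean $z_{t-1}=\mathbb E[\theta\mid y(1),\dots,y(t-1)]$, and that A remains myopic. The quantity $y(t)/\alpha+kz_{t-1}=\theta+w(t)/\alpha$ is still observable. The argument for (6) thus gives $\mathbb E[(\theta-z_n)^2]\le\sigma_w^2/(\alpha^2n)$ for every $n\ge1$. By (4), the regret is at most

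$$
\varphi\Big(\sigma_0^2+\frac{\sigma_w^2}{\alpha^2}\sum_{n=1}^{T-1}\frac1n\Big)\le\varphi\Big(\sigma_0^2+\frac{\sigma_w^2}{\alpha^2}(1+\ln T)\Big).
$$

So the $\sqrt T$ lower bound for all algorithms, conjectured by Velicheti et al. (2026), does not hold. The logarithmic rate is not new: Güçlü et al. (2026, Theorem 3) obtain it for bounded types with a projected average. The calculation above is its Bayesian counterpart.

## 6 DISCUSSION AND CONCLUSION

The only calculation specific to this game in the proof of Theorem 1 is the best response (3). The rest follows from two standard properties of the conditional mean: its error is orthogonal to the estimate, and it minimizes the mean squared error. In particular, the theorem would remain true for any value of $k$ and any quadratic form $c_P$, with regret measured against the same rule run with the true type. The design in (2) makes that baseline worth competing with, but it is not needed for the rate.

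The argument has two limits. Identity (4) is an average over the prior. This is exactly what the theorem concerns, but it does not replace the type-by-type comparisons in Velicheti et al. (2026) and Güçlü et al. (2026). The argument also relies on myopia through (3). For agents who act to distort P's estimate, we refer to those two papers.
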